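\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\D}{\mathbb D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ed}{\mathrm e}
\newcommand{\diff}{\mathrm d}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[The critical remainder for generalized Ewens permutations]{The critical remainder for the characteristic polynomial of generalized Ewens permutations}
\author{Claude}
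\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fran\c{c}ois proved that the characteristic polynomial of a generalized Ewens permutation matrix converges to a Poisson holomorphic chaos when the generating series of the cycle weights continues analytically around a logarithmic singularity. We determine how far this hypothesis can be weakened in terms of the partial sums of the weights. Suppose that the first $n$ weights, suitably rescaled, sum to $\gamma n$ up to a remainder $O(n^\gamma/(\log n)^b)$ if $0<\gamma\leqslant 1$, or $O(n/(\log n)^{b/\gamma})$ if $\gamma\geqslant 1$. For $b>1$ we prove that convergence holds if and only if the weights are aperiodic, with no further condition on individual weights. For $b=1$ and every $\gamma>0$ we construct aperiodic weights for which not even the trace converges in law. We also show that, for aperiodic weights, the logarithmic expansion along the real axis alone implies convergence if $\gamma>1$, and does not if $\gamma\leqslant 1$.
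\end{abstract}

\maketitle

\section{Introduction}

Outside the support of the limiting spectrum, the characteristic polynomial of a large random matrix often converges to a random analytic function. Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG22} established this for matrices with centered i.i.d.\ entries of finite variance. For sparse Bernoulli matrices \cite{Cos23} and for sums of uniform permutation matrices \cite{CLZ24}, the limit is built from Poisson variables and is known as the Poisson holomorphic chaos. Fran\c{c}ois \cite{Fra25} obtained a limit of this kind for one permutation matrix with the following distribution.

\begin{definition}[Generalized Ewens measure, \cite{BUV11,NZ13}]
Let $\Theta=(\theta_k)_{k\geqslant1}$ be positive numbers, and let $C_k(\sigma)$ count the $k$-cycles of $\sigma\in S_n$. The \textbf{generalized Ewens measure} is
\[
\prob_n[\sigma]=\frac1{n!\,h_n}\prod_{k=1}^n\theta_k^{C_k(\sigma)},
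\]
where the normalizing constant $h_n$ is called the partition function.
\end{definition}

\noindent
With $h_0=1$, the partition function satisfies
\begin{equation}\label{eq:gf}
G(z):=\sum_{n\geqslant0}h_nz^n=\ed^{g(z)},\qquad g(z):=\sum_{k\geqslant1}\frac{\theta_k}{k}z^k,\qquad nh_n=\sum_{k=1}^n\theta_kh_{n-k}.
\end{equation}
Let $A_n$ be the matrix of a permutation with law $\prob_n$. We regard
\[
p_n(z)=\det(1-zA_n)=\prod_{k=1}^n(1-z^k)^{C_k}
\]
as a random element of $\mathcal H(\D)$, the space of holomorphic functions on the unit disk with the topology of local uniform convergence. When $g$ has radius of convergence $r\in(0,\infty)$, we set
\begin{equation}\label{eq:F}
F(z)=\prod_{k\geqslant1}(1-z^k)^{Y_k},\qquad Y_k\text{ independent Poisson variables of mean }\theta_kr^k/k.
\end{equation}
The main theorem of \cite{Fra25} says that $p_n\to F$ in law when $g$ belongs to the \emph{logarithmic class} of \cite{NZ13,HNNZ13}. This means that $g$ continues analytically to a disk of radius larger than $r$ from which an acute sector with vertex $r$ has been removed, and that in this domain
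\begin{equation}\label{eq:log}
g(z)=-\gamma\log(1-z/r)+K+O(z-r)\qquad(z\to r)
\end{equation}
for some $\gamma>0$. By the transfer theorem \cite{FO90}, such weights satisfy $\theta_kr^k=\gamma+O(1/k)$.

The question behind this theorem is the regularity of $h_n$. Granovsky \cite{Gra13} showed that the short cycle counts converge exactly when $h_{n-1}/h_n$ has a finite limit, and the difficulty is to decide this from the weights. It is known for convergent weights \cite{ABT03,BUV11}, for weights with $\theta_{k-1}/\theta_k\to r$ \cite{BB03}, for weights lying between two suitable powers of $k$ \cite{FG05}, and for weights bounded away from zero and infinity \cite{Man11}. The recursion in \eqref{eq:gf} was also studied under growth conditions on the $\theta_k$ in \cite{HT94}, and for bounded complex $\theta_k$ in \cite{GHS15}. The work closest to ours is that of Barbour and Nietlispach \cite{BN11}. They assume that the averages of the weights over windows of length $m$ tend to $\gamma$ as $m\to\infty$, uniformly in the position of the window, together with a quantitative form of aperiodicity. Their weights are therefore bounded.

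Our aim is to assume only an estimate for the partial sums of the weights, and to find the accuracy that this estimate must have. The weights may then be unbounded and carried almost entirely by a very sparse set. We find a critical remainder for each $\gamma>0$. It is a power of $n$, up to a logarithm, when $\gamma<1$, and it saves only $(\log n)^{1/\gamma}$ when $\gamma\geqslant1$. To our knowledge, neither the sufficiency nor the counterexamples were known. The problem resembles the strong renewal theorem with infinite mean \cite{GL62,CD19}, where one also passes from an integrated estimate to a local one, although the obstruction found here is arithmetic.

\section{Main results}

\subsection{The critical remainder}

\begin{definition}[Mean class and aperiodicity]\label{def:class}
For $\gamma,b>0$, put
\[
\mathcal E_{\gamma,b}(x)=\begin{cases}x^\gamma/(\log x)^{b}&\text{if }\gamma\leqslant1,\\ x/(\log x)^{b/\gamma}&\text{if }\gamma\geqslant1.\end{cases}
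\]
A positive sequence $\Theta$ belongs to $\mathcal M(r,\gamma,b)$, where $r>0$, if
\[
\sum_{k\leqslant n}\theta_kr^k=\gamma n+O(\mathcal E_{\gamma,b}(n)).
\]
It is \textbf{aperiodic} if
\begin{equation}\label{eq:aper}
\sum_{k\geqslant1}\frac{\theta_kr^k}{k}(1-\cos2\pi kt)=\infty\qquad\text{for every }t\in\R\setminus\Z.
\end{equation}
\end{definition}

\noindent
Condition \eqref{eq:aper} says that $G(x\zeta)/G(x)\to0$ as $x\uparrow r$, for every $\zeta\neq1$ of modulus one. It holds whenever $\liminf\theta_kr^k>0$. Weights in the logarithmic class are thus aperiodic and belong to $\mathcal M(r,\gamma,b)$ for every $b$, so the following result contains the convergence theorem of \cite{Fra25}.

\begin{theorem}[Critical remainder]\label{th:main}
Let $r,\gamma>0$.
\begin{enumerate}
\item[(i)] If $\Theta\in\mathcal M(r,\gamma,b)$ with $b>1$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Theta$ is aperiodic;
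\item[(b)] $p_n$ converges in law in $\mathcal H(\D)$;
\item[(c)] $p_n$ converges in law in $\mathcal H(\D)$ to the function $F$ of \eqref{eq:F};
\item[(d)] $h_n\sim G(r\ed^{-1/n})/(\Gamma(\gamma)\,n\,r^n)$ as $n\to\infty$.
\end{enumerate}
\item[(ii)] There is an aperiodic $\Theta\in\mathcal M(r,\gamma,1)$ for which $\Tr A_n$, and hence $p_n$, does not converge in law.
\end{enumerate}
\end{theorem}

\noindent
One may also try to keep the expansion \eqref{eq:log}, on the real axis only, and discard the analytic continuation. Whether this is possible depends on $\gamma$. It is not possible at $\gamma=1$, the parameter of the uniform measure.

\begin{theorem}[Expansion on the real axis]\label{th:radial}
Let $r,\gamma>0$. Consider positive weights such that $g$ converges for $|z|<r$ and, for some $K\in\R$,
\begin{equation}\label{eq:radial}
g(x)=-\gamma\log(1-x/r)+K+O(r-x)\qquad\text{as }x\uparrow r\text{ through real values}.
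\end{equation}
\begin{enumerate}
\item[(i)] If $\gamma>1$, conditions \textup{(a)--(d)} of Theorem \ref{th:main} are equivalent.
\item[(ii)] If $\gamma\leqslant1$, there are aperiodic weights satisfying \eqref{eq:radial} for which $\Tr A_n$, and hence $p_n$, does not converge in law.
\end{enumerate}
\end{theorem}

\begin{remark}[Sparse weights]
Let $d\geqslant2$ be an integer. Take $\theta_k=\gamma dm^{d-1}$ if $k=m^d$, and $\theta_k=2^{-k}$ otherwise. Here $r=1$ and the remainder is $O(n^{1-1/d})$. Aperiodicity follows from Weyl's equidistribution theorem for irrational $t$, and from the terms $m\equiv1\bmod q$ when $t$ has denominator $q$. Hence $p_n\to F$ whenever $\gamma>1-1/d$.
\end{remark}

\subsection{Method of proof}

Lemma \ref{lem:ratio} reduces both theorems to the behavior of $h_{n-1}/h_n$. The asymptotics of $h_n$ are obtained in Section \ref{sec:partition} from an $L^1$ bound on the unit circle. The function $|G|^\kappa$ is positive definite for every $\kappa>0$, so its integral over a short arc around $1$ is comparable to a concentration function. The frequencies of size $1/x$ are damped by the cycles slightly longer than $x$. What remains is a concentration function of the same type at a larger scale. This gives an inequality that closes on itself when $b>1$. For $\gamma\leqslant1$ the required $L^1$ bound fails even for the Ewens measure, and we first remove the permutations whose cycle lengths have large gaps.

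The counterexamples are built in Section \ref{sec:examples}. We move the weights at scale $2^l$ onto the multiples of a power of two, as large as the remainder allows. The total length of the cycles then makes sense as a $2$-adic integer, and at $b=1$ its law has no bounded density. This forces $h_n$ to have peaks of vanishing density. They survive when aperiodicity is restored on a sparse sequence of scales.

\section{Proof of Theorems \ref{th:main} and \ref{th:radial}}

Replacing $\theta_k$ by $\theta_kr^k$ leaves $\prob_n$ unchanged and multiplies $h_n$ by $r^n$. We therefore take $r=1$ from now on, and write $a_k=\theta_k/k$. For the cycle counts, the next lemma is contained in \cite{Gra13}.

\begin{lemma}[Ratio criterion]\label{lem:ratio}
Let $\Theta$ be positive, and let $g$ have radius of convergence $1$. If $h_{n-1}/h_n\to1$, then $p_n\to F$ in law in $\mathcal H(\D)$. If $\Tr A_n$ converges in law, then $h_{n-1}/h_n\to1$.
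\end{lemma}

\begin{proof}
The joint factorial moments of the $C_k$, of orders $j_k$, equal $(h_{n-\sum kj_k}/h_n)\prod a_k^{j_k}$. If $h_{n-1}/h_n\to1$, the $C_k$ therefore converge to the $Y_k$ in finite dimensional distributions. Moreover, for each $q>1$ we have $h_{n-k}/h_n=O(q^k)$ uniformly in $k\leqslant n$. Given $\delta<1$, choose $q<1/\delta$. Then
\[
\E\sup_{|z|\leqslant\delta}\Big|\sum_{k>j}C_k\log(1-z^k)\Big|=O\Big(\sum_{k>j}a_k(q\delta)^k\Big),
\]
which tends to $0$ as $j\to\infty$, uniformly in $n$. The same bound holds for the $Y_k$. This proves the first claim.

For the second, $\Tr A_n=C_1$ satisfies
\[
(j+1)\prob_n[C_1=j+1]=\theta_1\frac{h_{n-1}}{h_n}\,\prob_{n-1}[C_1=j].
\]
Taking for $j$ an atom of the limit law shows that $h_{n-1}/h_n$ has a finite limit. This limit is the radius of convergence of $G$, which is $1$ because $G=\ed^g$ and $h_k\geqslant a_k$.
\end{proof}

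\noindent
The two main steps are the following results, proved in Sections \ref{sec:partition} and \ref{sec:examples}.

\begin{theorem}[Partition function]\label{th:partition}
If $\Theta\in\mathcal M(1,\gamma,b)$ is aperiodic and $b>1$, then
\[
h_n\sim \frac{G(\ed^{-1/n})}{\Gamma(\gamma)n}.
\]
\end{theorem}

\begin{theorem}[Counterexamples]\label{th:examples}
For every $\gamma>0$ there is an aperiodic $\Theta\in\mathcal M(1,\gamma,1)$ with $\liminf h_{n-1}/h_n\leqslant1/2$. For every $\gamma\in(0,1]$ there is a positive aperiodic $\Theta$, satisfying \eqref{eq:radial} with $r=1$, with the same property.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (ii) follows from Theorem \ref{th:examples} and Lemma \ref{lem:ratio}, since $\Tr A_n=-p_n'(0)$.

For (i), the estimate $\sum_{k\leqslant n}\theta_k\sim\gamma n$ gives $-\frac{\diff}{\diff s}g(\ed^{-s})\sim\gamma/s$ as $s\downarrow0$. Hence
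\begin{equation}\label{eq:rv}
x\mapsto G(\ed^{-1/x})\text{ is regularly varying at infinity with index }\gamma.
\end{equation}
Theorem \ref{th:partition} shows that (a) implies (d). By \eqref{eq:rv} and Lemma \ref{lem:ratio}, (d) implies (c), which implies (b). Finally, (b) gives $h_{n-1}/h_n\to1$. Since $G(x)\to\infty$ as $x\uparrow1$, it follows that
\[
(1-z)G(z)=1+\sum_{n\geqslant1}(h_n-h_{n-1})z^n=o(G(|z|))\qquad(|z|\uparrow1).
\]
As $|G(x\ed^{2\pi it})|/G(x)=\exp(-\sum a_kx^k(1-\cos2\pi kt))$, we obtain (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:radial}]
Part (ii) follows as above. For (i), the function $s\mapsto g(\ed^{-s})=-\gamma\log s+K+O(s)$ is convex. Bounding its derivative by difference quotients with step $s^{3/2}$ gives
\[
\sum_k\theta_k\ed^{-ks}=\frac\gamma s\big(1+O(s^{1/2})\big).
\]
Freud's Tauberian theorem (\cite{Fre51}, see also \cite[Chapter VII]{Kor04}) states that such an estimate, with nonnegative coefficients and a relative error $O(s^\epsilon)$ for some $\epsilon>0$, implies $\sum_{k\leqslant n}\theta_k=\gamma n+O(n/\log n)$. Thus $\Theta\in\mathcal M(1,\gamma,\gamma)$, and Theorem \ref{th:main} applies with $b=\gamma>1$.
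\end{proof}

\section{Partition function: proof of Theorem \ref{th:partition}}\label{sec:partition}

We write $f\ll f'$ for $f=O(f')$, and $e(t)=\ed^{2\pi it}$. Implied constants may depend on $\Theta$ and on the fixed exponents. For a bounded set $J\subset(0,\infty)$, put
\[
g_J(t)=\sum_{k\in J}a_ke(kt),\qquad\lambda_J=g_J(0),\qquad D_J(t)=\lambda_J-\Re g_J(t)\geqslant0.
\]
The subscript $n$ stands for $J=[1,n]$.

We may assume that $b\leqslant2$. If $\gamma\geqslant1$, let $\beta=b/\gamma$. If $\gamma<1$, choose $\beta$ so large that
\begin{equation}\label{eq:beta}
\beta\gamma-16(1-\gamma)/\gamma>1.
\end{equation}
Note that \eqref{eq:beta} also holds when $\gamma=1$. In all cases,
\begin{equation}\label{eq:M}
\sum_{k\leqslant x}\theta_k=\gamma x+O(x/M(x)),\qquad M(x):=(\log x)^\beta.
\end{equation}

\begin{lemma}[Partial summation]\label{lem:ps}
Suppose that nonnegative weights satisfy \eqref{eq:M} for some $\beta>0$. Let $3\leqslant x\leqslant y$, and let $J$ be an interval. Then:
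\begin{enumerate}
\item[(i)] $\lambda_{(x,y]}=\gamma\log(y/x)+O\big((1+\log(y/x))/M(x)\big)$;
\item[(ii)] $g_J(t)\ll1$ if $J\subset(x,xM(x)]$ and $1/(2x)\leqslant|t|\leqslant1/x$;
\item[(iii)] $\lambda_{J\cap(x,2x]}\ll|J|/x+1/M(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (iii) is immediate from \eqref{eq:M}. For $J\subset(x,y]$, partial summation gives
\[
g_J(t)=\gamma\int_Je(ut)\frac{\diff u}u+O\Big(\frac{1+\log(y/x)+|t|y}{M(x)}\Big).
\]
Taking $t=0$ gives (i). For $t\neq0$ the integral is $O(1/(x|t|))$, which gives (ii).
\end{proof}

\subsection{Reduction to an integral bound}

The following estimate does not require aperiodicity.

\begin{proposition}[Integral bound]\label{prop:L1}
Let $\Theta\in\mathcal M(1,\gamma,b)$ with $b>1$, and let $\varepsilon>0$. There exist $\kappa\in(0,1)$, $C>0$ and, for all large $n$, a continuous function $H_n$ on $\R/\Z$ such that $|H_n|\leqslant\ed^{\lambda_n}$ and
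\begin{align}
\Big|h_m-\int_0^1H_n(t)e(-mt)\,\diff t\Big|&\leqslant\varepsilon\,\ed^{\lambda_n}/n\qquad(n/2\leqslant m\leqslant n),\label{eq:approx}\\
\int_0^1|H_n(t)|\,\ed^{(1-\kappa)D_n(t)}\,\diff t&\leqslant C\ed^{\lambda_n}/n.\label{eq:L1}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:partition}, given Proposition \ref{prop:L1}]
Fix $T>1$. If $x=1/|t|$ is so large that $M(x)\geqslant T$, and if $|t|\geqslant T/n$, then Lemma \ref{lem:ps} gives
\[
D_n(t)\geqslant D_{(x,Tx]}(t)\geqslant\gamma\log T-O(1),
\]
with a constant independent of $T$. On a compact set of $t$ avoiding $\Z$, the continuous functions $D_n$ increase to infinity by \eqref{eq:aper}, and hence do so uniformly. The displayed lower bound therefore holds on all of $T/n\leqslant|t|\leqslant1/2$ once $n$ is large.

Let $0<\tau<1/2$ and $(1-\tau)n\leqslant m\leqslant n$. We apply \eqref{eq:approx} to $h_n$ and $h_m$, and split the integral at $|t|=T/n$. For large $n$ this gives
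\[
n\ed^{-\lambda_n}|h_n-h_m|\leqslant2\varepsilon+4\pi\tau T^2+O\big(CT^{-(1-\kappa)\gamma}\big).
\]
Choosing $\varepsilon$, then $T$, then $\tau$, we obtain
\begin{equation}\label{eq:slow}
\lim_{\tau\to0}\limsup_{n\to\infty}\max_{(1-\tau)n\leqslant m\leqslant n}n\ed^{-\lambda_n}|h_n-h_m|=0.
\end{equation}
By \eqref{eq:M}, $g(\ed^{-1/n})=\lambda_n+O(1)$. By \eqref{eq:rv} and Karamata's Tauberian theorem \cite[Theorem 1.7.1]{BGT87}, $\sum_{m\leqslant n}h_m\sim G(\ed^{-1/n})/\Gamma(\gamma+1)$. The average of $h_m$ over $(1-\tau)n<m\leqslant n$ is thus asymptotic to
\[
\frac{1-(1-\tau)^\gamma}{\tau}\cdot\frac{G(\ed^{-1/n})}{\Gamma(\gamma+1)n}.
\]
Letting $\tau\to0$ and using \eqref{eq:slow} completes the proof.
\end{proof}

\subsection{Concentration functions}

For a finite positive measure $\mu$ on $\Z$, let $|\mu|$ be its mass, let $\widehat\mu(t)=\sum_k\mu(k)e(kt)$, and set
\[
\rho_L(\mu)=L^{-1}\sup_{x\in\R}\mu([x,x+L]).
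\]
This quantity is monotone and subadditive in $\mu$. We use without comment the elementary bounds
\[
\rho_L(\mu*\nu)\leqslant|\nu|\rho_L(\mu),\qquad\tfrac12\rho_{L'}(\mu)\leqslant\rho_L(\mu)\leqslant\frac{L'}L\rho_{L'}(\mu)\quad(L\leqslant L').
\]
We also need Esseen's inequalities \cite{Ess68}, which follow by integrating a Fej\'er kernel against $\mu$. If $\widehat\mu\geqslant0$, then, with absolute constants,
\begin{equation}\label{eq:esseen}
\rho_L(\mu)\asymp\int_{|t|\leqslant1/L}\widehat\mu(t)\,\diff t.
\end{equation}

Given $\kappa\in(0,1)$, let $\omega_J=\frac12\sum_{k\in J}a_k(\delta_k+\delta_{-k})$. Let $P_J$ be the compound Poisson law with L\'evy measure $\kappa\omega_J$, so that $\widehat P_J=\ed^{-\kappa D_J}$. Its part with at least one jump is
\[
P_J^+=P_J-\ed^{-\kappa\lambda_J}\delta_0.
\]
If $J$ is the disjoint union of $J_0,\dots,J_p$, then splitting according to the first $J_j$ that contains a jump gives
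\begin{equation}\label{eq:first}
P_J^+=\sum_{j=0}^p\ed^{-\kappa(\lambda_{J_0}+\dots+\lambda_{J_{j-1}})}\,P_{J_j}^+*P_{J_{j+1}\cup\dots\cup J_p}.
\end{equation}

\begin{lemma}[Smoothing by one jump]\label{lem:jump}
Let $x\geqslant3$, $0<L\leqslant x$, and let $J\subset(x,2x]$ be an interval. For every finite positive measure $\mu$,
\[
\rho_L(\mu*P_J^+)\ll\Big(1+\frac x{LM(x)}\Big)\rho_x(\mu).
\]
\end{lemma}

\begin{proof}
The measure $P_J^+$ is the convolution of $\omega_J$ with a measure of mass at most one, so it suffices to bound $\rho_L(\mu*\omega_J)$. By Lemma \ref{lem:ps}(iii), every interval of length $L$ has $\omega_J$-mass $O(L/x+1/M(x))$. Since $\omega_J$ is supported in $[-2x,2x]$, the value of $\mu*\omega_J$ on such an interval involves $\mu$ only on an interval of length $5x$. The latter has $\mu$-mass at most $5x\rho_x(\mu)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:L1} for $\gamma>1$}

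Take $H_n=\ed^{g_n}$, so that the left side of \eqref{eq:approx} vanishes. Choose $\sigma$ and $\kappa<1$ with $\max(1,1/\beta)<\sigma<\kappa\gamma$. This is possible because $\beta\gamma=b>1$. By Lemma \ref{lem:ps}(i), for large $x$ and all $y\geqslant x$,
\begin{equation}\label{eq:void}
\ed^{-\kappa\lambda_{(x,y]}}\ll(x/y)^\sigma.
\end{equation}
Let $x_0$ be a large constant, on which the implied constants will not depend. For $n\geqslant x_0$, set
\[
\Phi=\sup_{x_0\leqslant x\leqslant n}\rho_x(P_{(x,n]})<\infty.
\]

We first claim that, for $x_0\leqslant y\leqslant n$ and $y/M(y)\leqslant L\leqslant y$,
\begin{equation}\label{eq:fine}
\rho_L(P_{(y,n]})\ll\Phi+(y/n)^\sigma/L.
\end{equation}
Apply \eqref{eq:first} to the intervals $J_j=(2^jy,2^{j+1}y]\cap(y,n]$. By \eqref{eq:void} and Lemma \ref{lem:jump}, the $j$-th term contributes $O(2^{-j\sigma}2^j\Phi)$. These bounds are summable since $\sigma>1$. The part of $P_{(y,n]}$ with no jump gives the last term of \eqref{eq:fine}.

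Now fix $x\in[x_0,n]$. Let $u=2^ix<n$ with $i\geqslant0$, and put $y=\min(uM(u),n)$. For $1/(2u)\leqslant|t|\leqslant1/u$, Lemma \ref{lem:ps}(ii) and \eqref{eq:void} give
\[
\widehat P_{(x,n]}(t)\leqslant\ed^{-\kappa D_{(u,y]}(t)}\widehat P_{(y,n]}(t)\ll(u/y)^\sigma\widehat P_{(y,n]}(t).
\]
We integrate using \eqref{eq:esseen}. If $y<n$ we apply \eqref{eq:fine} with $L=u$, and if $y=n$ we use $\rho_u(\delta_0)=1/u$. In both cases,
\[
\int_{1/(2u)\leqslant|t|\leqslant1/u}\widehat P_{(x,n]}\ll M(u)^{-\sigma}\Phi+(u/n)^\sigma/u.
\]
Sum over $u$, add the range $|t|\leqslant1/n$, and use \eqref{eq:esseen} again. Taking the supremum over $x$ yields
\[
\Phi\ll\frac1n+\Phi\sum_{i\geqslant0}\big(\log(2^ix_0)\big)^{-\beta\sigma}.
\]
As $\beta\sigma>1$, the last term can be absorbed in the left side when $x_0$ is large. Hence $\Phi\ll1/n$, and
\[
\int_0^1\ed^{-\kappa D_n}\ll\rho_2(P_{(x_0,n]})\leqslant x_0\Phi\ll x_0/n.
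\]
This is \eqref{eq:L1}. \qed

\subsection{Proof of Proposition \ref{prop:L1} for $\gamma\leqslant1$}

In this case $\int^\infty\mathcal E_{\gamma,b}(x)x^{-2}\diff x<\infty$, so that
\begin{equation}\label{eq:lambda}
\lambda_{(x,y]}=\gamma\log(y/x)+O(1)\qquad(1\leqslant x\leqslant y).
\end{equation}
Let $v_n=\binom{n+\gamma-1}{n}$ be the partition function of the Ewens measure. It is nonincreasing, with $v_0=1$, and it satisfies
\[
\gamma\sum_{m<n}v_m=nv_n\asymp n^\gamma\asymp\ed^{\lambda_n}.
\]
Since $v$ is monotone and bounded, partial summation gives, for $n\geqslant2$ and every interval $J\subset[1,n]$,
\begin{equation}\label{eq:compare}
\frac1{nv_n}\sum_{k\in J}\theta_kv_{n-k}=\frac\gamma{nv_n}\sum_{k\in J}v_{n-k}+O\big((\log n)^{-b}\big).
\end{equation}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $\xi_n,s_j\geqslant0$ satisfy
\[
\xi_n\leqslant\frac1n\sum_{k=1}^n\theta_k\xi_{n-k}+s_jv_n\qquad(2^j\leqslant n<2^{j+1},\ j\geqslant0).
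\]
Then $\xi_n\ll(\xi_0+\sum_js_j)v_n$. In particular, $h_n\ll v_n$.
\end{lemma}

\begin{proof}
Let $X_j=\max_{n<2^j}\xi_n/v_n$. For $2^j\leqslant n<2^{j+1}$, the main term of \eqref{eq:compare} has total mass one, and it gives mass $2^jv_{2^j}/(nv_n)\geqslant1/2$ to the range $n-k<2^j$. Hence, for $j\geqslant1$,
\[
X_{j+1}\leqslant\tfrac12X_j+\big(\tfrac12+O(j^{-b})\big)X_{j+1}+s_j.
\]
For large $j$ this gives $X_{j+1}\leqslant(1+O(j^{-b}))(X_j+2s_j)$. For bounded $j$ we trivially have $X_{j+1}\ll X_j+s_j$. The claim follows since $b>1$.
\end{proof}

\noindent\emph{Removing the gaps.}
Let $R(y)=(\log y)^{8/\gamma}$. Given a small $\delta\in(0,1/2)$ and a large $y_*$, define
\[
y_0=\delta n,\qquad y_i=y_{i-1}/R(y_{i-1}),
\]
and stop at the first index $I$ with $y_I\leqslant y_*$. Note that $y_I\geqslant m_0:=y_*/R(y_*)$. Put $B_0=(y_0,n]$ and $B_i=(y_i,y_{i-1}]$ for $1\leqslant i\leqslant I$, and define
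\[
H_n=\ed^{g_{(0,y_I]}}\prod_{i=0}^I\big(\ed^{g_{B_i}}-1-g_{B_i}\big).
\]
For $m\leqslant n$, the $m$-th Fourier coefficient of $H_n$ is the contribution to $h_m$ of the cycle types with at least two cycles in every $B_i$. All the coefficients of $H_n$ are nonnegative and bounded by those of $\ed^{g_n}$, so $|H_n|\leqslant\ed^{\lambda_n}$.

\begin{lemma}[Gaps are rare]\label{lem:gaps}
If $\delta$ is small enough and $y_*$ is large enough, both in terms of $\varepsilon$, then \eqref{eq:approx} holds for all large $n$.
\end{lemma}

\begin{proof}
Iterating the recursion in \eqref{eq:gf} gives
\[
h_m=\sum_{p\geqslant1}\ \sum_{k_1+\dots+k_p=m}\ \prod_{i=1}^p\frac{\theta_{k_i}}{k_i+\dots+k_p}.
\]
This is an identity of polynomials in the $\theta_k$. The compositions with given multiplicities of parts therefore add up to the weight of the corresponding cycle type. We view a composition as a path from $m$ to $0$, and call a step from $q$ to $q-k$ \emph{$\tau$-bad} if $\min(k,q-k)<\tau q$. By \eqref{eq:compare} and $h\ll v$,
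\begin{equation}\label{eq:bad}
\frac1q\sum_{k\ \tau\text{-bad}}\theta_kh_{q-k}\ll\big(\tau^\gamma+(\log q)^{-b}\big)v_q.
\end{equation}

Fix a small $\tau$. Applying \eqref{eq:bad} to the first step, and then \eqref{eq:bad} and \eqref{eq:compare} to the second, we see that the paths with a $\tau$-bad step among their first two have weight $O(\tau^\gamma+o(1))v_m$. For $n/2\leqslant m\leqslant n$ and $\delta\leqslant\tau^2/3$, all other paths have two parts in $B_0$.

Next let $\tau(q)=R(q)^{-1/4}=(\log q)^{-2/\gamma}$. Let $\xi_m$ be the weight of the paths from $m$ that make a $\tau(q)$-bad step from some $q\geqslant m_0$. Splitting according to the first step, and using \eqref{eq:bad} with $b\leqslant2$, we get $\xi_0=0$ and
\[
\xi_m\leqslant\frac1m\sum_k\theta_k\xi_{m-k}+O\big((\log m)^{-b}\big)v_m\mathbf 1_{m\geqslant m_0}.
\]
Lemma \ref{lem:max} gives $\xi_m\ll(\log m_0)^{1-b}v_m$.

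Consider a path from $m\geqslant n/2$ that is not counted by $\xi_m$, and let $y=y_{i-1}$ with $1\leqslant i\leqslant I$. For large $q$, the function $q\tau(q)$ increases and $\tau(q)$ decreases. Hence the first position of the path not exceeding $y$ is at least $y\tau(y)$. The next two parts then lie in $[y\tau(y)^3,y]\subset B_i$. Since $v_m\asymp\ed^{\lambda_n}/n$, the lemma follows.
\end{proof}

It remains to prove \eqref{eq:L1}. We fix $\delta$. Below, implied constants may depend on $\delta$ and on $\kappa\in[3/4,1)$, but not on $y_*$. Put $\alpha=1-\kappa\gamma>0$.

\begin{lemma}[Smoothing by a block]\label{lem:block}
For large $x$, for $x\leqslant y\leqslant xR(x)^2$, and for every finite positive measure $\mu$,
\begin{align}
\rho_x(\mu*P_{(x,y]})&\ll(y/x)^\alpha\rho_y(\mu),\label{eq:block1}\\
\rho_{x/M(x)}(\mu*P^+_{(x,y]})&\ll(y/x)^\alpha\log(2y/x)\,\rho_y(\mu).\label{eq:block2}
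\end{align}
\end{lemma}

\begin{proof}
Suppose first that $y\leqslant xM(x)$. Apply \eqref{eq:first} to the intervals $J_j=(2^{-j-1}y,2^{-j}y]\cap(x,y]$. By \eqref{eq:lambda} and Lemma \ref{lem:jump}, the $j$-th term contributes $O(2^{-j\kappa\gamma}2^j\rho_y(\mu))$ to the left side of \eqref{eq:block1}. The part with no jump contributes $O((x/y)^{\kappa\gamma}(y/x)\rho_y(\mu))$. Summing over $2^j<y/x$ gives \eqref{eq:block1}. The general case follows by applying this a bounded number of times.

For \eqref{eq:block2}, use instead $J_j=(2^jx,2^{j+1}x]\cap(x,y]$. By Lemma \ref{lem:jump} and \eqref{eq:block1}, each of the $O(\log(2y/x))$ terms contributes
\[
\ll2^{-j\kappa\gamma}\,2^j\,\big(y/(2^jx)\big)^\alpha\rho_y(\mu)=(y/x)^\alpha\rho_y(\mu).\qedhere
\]
\end{proof}

\noindent\emph{A positive definite majorant.}
For a block $B=B_i$, write $w=g_B(t)$ and $\lambda=\lambda_B$, so that $|w|\leqslant\lambda$. Define
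\[
\Psi_i(t)=\ed^{-\kappa\lambda}\Big(\ed^{\kappa\Re w}-1-\kappa\Re w+4\ed^{(1-\kappa)\lambda}|w|^2\Big)\geqslant0.
\]
We have $|\ed^w-1-w|\leqslant|w|^2$ when $|w|\leqslant1$. When $|w|\geqslant1$, we have $|\ed^w-1-w|\leqslant\ed^{\Re w}+2|w|^2$ and $1+\kappa\Re w\leqslant2|w|^2$. In both cases $|\ed^w-1-w|\,\ed^{-\lambda+(1-\kappa)D_B}\leqslant\Psi_i$. Therefore
\begin{equation}\label{eq:major}
|H_n|\,\ed^{(1-\kappa)D_n}\leqslant\ed^{\lambda_n}\prod_{i=0}^I\Psi_i.
\end{equation}

The function $\Psi_i$ is the Fourier transform of a positive measure $\mu_i$. The first three terms give the part of $P_B$ with at least two jumps. The function $|w|^2$ is the transform of a positive measure bounded by $2\,\omega_B*\omega_B$, and $P_B^+\geqslant\frac12\kappa^2\ed^{-\kappa\lambda}\omega_B*\omega_B$. This gives the first of the following bounds, and the second is clear from the definition:
\begin{equation}\label{eq:mu}
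\mu_i\ll\ed^{(1-\kappa)\lambda}P_B^+,\qquad\Psi_i\ll\ed^{2(1-\kappa)\lambda}\big(\ed^{-\kappa D_B}+\ed^{-\kappa\lambda}\big).
\end{equation}
For $i\geqslant1$, \eqref{eq:lambda} gives $\ed^{\lambda}\asymp(\log y_{i-1})^8$. Hence $\Psi_i\leqslant|\mu_i|\leqslant1+4\lambda^2\ed^{-\lambda/2}\leqslant1+O((\log y_{i-1})^{-3})$. As the $y_i$ decrease at least geometrically,
\begin{equation}\label{eq:drop}
\text{every product of distinct factors }\Psi_i\text{ with }i\geqslant1\text{ is }O(1).
\end{equation}

\noindent\emph{Closing the estimate.}
Set
\[
\nu_i=\mu_0*\dots*\mu_i,\qquad\Phi=\frac1n+\max_{0\leqslant i\leqslant I}\rho_{y_i}(\nu_i).
\]
By \eqref{eq:mu} and \eqref{eq:block2}, applied with $\mu=\delta_0$ and with $\mu=\nu_{j-1}$ respectively,
\begin{equation}\label{eq:nu}
\rho_{y_0/M(y_0)}(\nu_0)\ll\frac1n,\qquad\rho_{y_j/M(y_j)}(\nu_j)\ll R(y_j)^{\alpha+1-\kappa}\log R(y_j)\,\Phi\quad(j\geqslant1).
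\end{equation}

Fix $i$. We bound $\rho_{y_i}(\nu_i)$ through \eqref{eq:esseen}. By \eqref{eq:drop} and \eqref{eq:nu}, the integral of $\widehat\nu_i$ over $|t|\leqslant M(y_0)/y_0$ is $O(1/n)$. The rest of the range $|t|\leqslant1/y_i$ is covered by the sets
\[
\mathcal T_x=\{1/(2x)\leqslant|t|\leqslant1/x\},\qquad x=2^sy_i,\quad s\geqslant0,\quad x^+:=xM(x)\leqslant y_0.
\]
Fix such an $x$, and abbreviate $M=M(x)$ and $R=R(x)$. Let $y_j$ be the smallest endpoint with $y_j\geqslant x^+$, and let $y_{j'}$ be the largest with $y_{j'}\leqslant x$. Then $j<j'\leqslant i$, and
\[
R(y_j)\asymp R,\qquad y_j/x^+\ll R,\qquad y_j/y_{j'}\ll MR^2,\qquad j'-j\ll1.
\]
The blocks $B_{j+1},\dots,B_{j'}$ cover $(x,x^+]$, and the interval $J=(x^+,y_j]$ lies in $B_{j+1}$. For $t\in\mathcal T_x$ and each of these blocks $B$, Lemma \ref{lem:ps}(ii) gives $D_{B\cap(x,x^+]}(t)\geqslant\lambda_{B\cap(x,x^+]}-O(1)$. We use the second bound of \eqref{eq:mu} for these blocks, and \eqref{eq:drop} for the lower ones. This yields
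\begin{equation}\label{eq:annulus}
\widehat\nu_i(t)\ll(MR^2)^{2(1-\kappa)}M^{-\kappa\gamma}\big(\ed^{-\kappa D_J(t)}+\ed^{-\kappa\lambda_J}\big)\widehat\nu_j(t)\qquad(t\in\mathcal T_x).
\end{equation}
By \eqref{eq:esseen}, the integral over $|t|\leqslant1/x$ of the product of the last two factors is
\[
\ll\rho_x(P_J^+*\nu_j)+\ed^{-\kappa\lambda_J}\rho_x(\nu_j).
\]
Since $x\geqslant x^+/M(x^+)$, the first term is $O(R^\alpha\log R\,\Phi)$ by \eqref{eq:block2}. For the second, \eqref{eq:lambda} and \eqref{eq:nu} give
\[
\ed^{-\kappa\lambda_J}\rho_x(\nu_j)\ll\Big(\frac{x^+}{y_j}\Big)^{\kappa\gamma}\frac{y_j}{x^+}\,\rho_{y_j/M(y_j)}(\nu_j)\ll R^{2\alpha+1-\kappa}\log R\,\Phi.
\]
Inserting these bounds in \eqref{eq:annulus}, we obtain
\[
\int_{\mathcal T_x}\widehat\nu_i\ll(\log x)^{-\eta}(\log\log x)\,\Phi,\qquad\eta=\beta\kappa\gamma-\frac8\gamma(2\alpha+1-\kappa)-2(1-\kappa)\Big(\beta+\frac{16}\gamma\Big).
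\]
As $\kappa\uparrow1$, the exponent $\eta$ tends to the left side of \eqref{eq:beta}. We fix $\kappa$ so that $\eta>1$, and choose $\eta'\in(1,\eta)$. Summing over $x$ and maximizing over $i$ gives
\[
\Phi\ll\frac1n+\Phi\sum_{s\geqslant0}\big(\log(2^sm_0)\big)^{-\eta'}.
\]
For $y_*$ large, and hence $m_0$ large, this implies $\Phi\ll1/n$. Finally,
\[
\int_0^1\prod_{i=0}^I\Psi_i\ll\rho_2(\nu_I)\leqslant y_*\Phi\ll y_*/n,
\]
and \eqref{eq:L1} follows from \eqref{eq:major}. \qed

\section{Counterexamples: proof of Theorem \ref{th:examples}}\label{sec:examples}

In this section we also use nonnegative weights, for which $h_n$ is defined by \eqref{eq:gf}. We put $h_n=0$ for $n<0$.

\subsection{The weights}

Fix a large $l_0$. For $l\geqslant l_0$ we choose a power of two $Q_l$ and a possibly random integer $T_l$, in one of two ways.
\begin{enumerate}
\item[(A)] For the first assertion of the theorem, $Q_l$ is the largest power of two not exceeding $\mathcal E_{\gamma,1}(2^l)$, and $T_l=2^l$.
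\item[(B)] For the second, where $\gamma\leqslant1$, $Q_l$ is the largest power of two not exceeding $2^l/(8l)$. Here $T_l-2^l$ is a sum of $l$ independent uniform variables on $\{0,\dots,Q_l-1\}$.
\end{enumerate}
In both cases $Q_l$ is nondecreasing and tends to infinity, $2\leqslant Q_l\leqslant2^{l-1}$, and $2^l\leqslant T_l\leqslant\frac32 2^l$. Let
\[
\chi_l(k)=\prob[T_l\leqslant k]-\prob[T_{l+1}\leqslant k].
\]
This function is unimodal, takes values in $[0,1]$, is supported in $[2^l,3\cdot2^l)$, and equals $1$ on $[\frac32 2^l,2^{l+1})$. Also $\sum_l\chi_l(k)=1$ for large $k$. At scale $l$, define the \emph{lattice block} and the \emph{smooth block} by
\[
\theta^{(l)}_k=\gamma Q_l\chi_l(k)\mathbf 1_{Q_l\mid k},\qquad\widetilde\theta^{(l)}_k=\gamma\chi_l(k).
\]
For a set $S$ of scales, define positive weights $\Theta_S$ by
\[
\theta_k=2^{-k-2}+\sum_{l\notin S}\theta_k^{(l)}+\sum_{l\in S}\widetilde\theta^{(l)}_k.
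\]
We also write $\Theta^\circ=\sum_l\theta^{(l)}$ for the sum of the lattice blocks alone.

\begin{lemma}[Admissibility]\label{lem:adm}
For every $S$, the weights $\Theta_S$ belong to $\mathcal M(1,\gamma,1)$ in case \textup{(A)}, and satisfy \eqref{eq:radial} in case \textup{(B)}. If $S$ is infinite, they are aperiodic.
\end{lemma}

\begin{proof}
Since $\chi_l$ has total variation $2$, the partial sums of $\theta^{(l)}-\widetilde\theta^{(l)}$ are $O(Q_l)$. Thus both $\Theta_S$ and $\Theta^\circ$ satisfy
\begin{equation}\label{eq:disc}
\sum_{k\leqslant x}\theta_k=\gamma x+O\Big(1+\sum_{2^l\leqslant x}Q_l\Big).
\end{equation}
The remainder is $O(\mathcal E_{\gamma,1}(x))$ in case (A), and $O(x/\log x)$ in case (B).

In case (B), let
\[
f_l(z)=\E z^{T_l}=z^{2^l}\Big(\frac{1-z^{Q_l}}{Q_l(1-z)}\Big)^l.
\]
For $x=\ed^{-s}\in(0,1)$, extracting the multiples of $Q_l$ gives
\[
\sum_k\big(\theta^{(l)}_k-\widetilde\theta^{(l)}_k\big)x^k=\gamma\sum_{\zeta^{Q_l}=1,\ \zeta\neq1}\frac{f_l(\zeta x)-f_{l+1}(\zeta x)}{1-\zeta x}.
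\]
Here $|1-\zeta x|\geqslant1/Q_l$. For $l'\in\{l,l+1\}$ we have $\zeta^{Q_{l'}}=1$, and therefore
\[
|f_{l'}(\zeta x)|\leqslant\ed^{-s2^{l'}}(Q_ls)^{l'}\leqslant\big(Q_ll'2^{-l'}\big)^{l'}\leqslant8^{-l}.
\]
The sum over $\zeta$ is thus $O(Q_l^28^{-l})=O(2^{-l})$, uniformly in $x$. It follows that $\sum\theta_kx^k=\gamma/(1-x)+O(1)$. Hence $g(x)+\gamma\log(1-x)$ has a bounded derivative as $x\uparrow1$, which gives \eqref{eq:radial}.

Finally, for fixed $t\notin\Z$, a smooth block contributes to \eqref{eq:aper} at least
\[
\gamma2^{-l-1}\sum_{3\cdot2^{l-1}\leqslant k<2^{l+1}}(1-\cos2\pi kt),
\]
which tends to $\gamma/4$ as $l\to\infty$.
\end{proof}

\subsection{The $2$-adic law of the total length}

In this subsection $a_k$ and $Y_k$ refer to $\Theta^\circ$. For each $m$, all but finitely many $k$ in the support of $\Theta^\circ$ are divisible by $2^m$. Thus $Z=\sum_kkY_k$ is well defined modulo every $2^m$. Set
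\[
d_m=2^m\max_{c\in\Z}\prob[Z\equiv c\bmod2^m].
\]

\begin{proposition}[Unbounded density]\label{prop:density}
In both cases \textup{(A)} and \textup{(B)}, $\sup_md_m=\infty$.
\end{proposition}

\begin{proof}
\emph{Case \textup{(A)} with $\gamma\geqslant1$, and case \textup{(B)}.}
Here $Q_l\asymp2^l/l^\beta$, with $\beta=1/\gamma$ and $\beta=1$ respectively. In both cases $\beta\leqslant1$ and $\beta\gamma\leqslant1$. By \eqref{eq:disc}, $\Theta^\circ$ satisfies \eqref{eq:M}. For a dyadic rational $t$ we have $\E e(tZ)=\ed^{\Lambda(t)}$, where
\[
\Lambda(t)=\sum_ka_k(e(kt)-1)
\]
is a finite sum.

There is a constant $C$ such that, for every large power of two $x$, all $k>CxM(x)$ in the support are multiples of $x$. The terms $k\leqslant x$ and $xM(x)<k\leqslant CxM(x)$ contribute $O(1)$ to $\Lambda(1/x)$. Lemma \ref{lem:ps} applies to the terms in between, and gives
\begin{equation}\label{eq:coef}
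\big|\ed^{\Lambda(1/x)}\big|\gg M(x)^{-\gamma}\gg1/\log x.
\end{equation}
For any dyadic rational $t$ we also have
\begin{equation}\label{eq:additive}
\begin{split}
|\Lambda(\pm1/x+t)-\Lambda(\pm1/x)-\Lambda(t)|&\leqslant\sum_ka_k\,|e(k/x)-1|\,|e(kt)-1|\\
&\ll|t|\sum_{k\leqslant CxM(x)}ka_k\ll|t|\,xM(x).
\end{split}
\end{equation}

Take $x_j=2^{\lceil3j\log_2j\rceil}$, and write $\ed^{\Lambda(1/x_j)}=\varphi_j\zeta_j$ with $\varphi_j>0$ and $|\zeta_j|=1$. By \eqref{eq:coef}, $\varphi_j\gg1/(j\log j)$, so $\sum\varphi_j=\infty$. On the other hand, $x_jM(x_j)/x_{j+1}\ll j^{-2}\log j$ is summable. Applying \eqref{eq:additive} repeatedly, we find $j_0$ such that, for all $N$ and all $\epsilon_j\in\{-1,0,1\}$,
\begin{equation}\label{eq:almost}
\Big|\Lambda\Big(\sum_{j=j_0}^N\epsilon_j/x_j\Big)-\sum_{j=j_0}^N\Lambda(\epsilon_j/x_j)\Big|\leqslant1.
\end{equation}
Consider the Riesz product
\[
\Pi(c)=\prod_{j=j_0}^N\Big(1+\Re\big(\overline{\zeta_j}\,e(c/x_j)\big)\Big).
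\]
It is nonnegative and has mean one on $\Z/x_N\Z$. Hence $\E\Pi(Z)\leqslant d_m$, where $2^m=x_N$. Expanding the product and using \eqref{eq:almost} gives
\[
\E\Pi(Z)=\sum_{\epsilon}\ed^{w_\epsilon}\prod_{j=j_0}^N(\varphi_j/2)^{|\epsilon_j|},\qquad|w_\epsilon|\leqslant1.
\]
Taking real parts, we get $d_m\geqslant\ed^{-1}\cos(1)\prod_{j=j_0}^N(1+\varphi_j)$, which tends to infinity with $N$.

\smallskip
\emph{Case \textup{(A)} with $\gamma<1$.}
Here $Q_l\asymp2^{\gamma l}/l$ and $Q_l\leqslant2^{\gamma l}$. View $(Y_k)$ as a Poisson point process. In block $l$, its intensity is at least $\gamma Q_l2^{-l-1}$ at each point of $[2^l,2^{l+1})\cap Q_l\Z$. We may therefore split the block into two independent processes. One of them consists of a Poisson number, of mean $\gamma/2$, of \emph{marked} points, which are independent and uniform on this set.

Let $\Omega_l$ be the event that the following three conditions hold:
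\begin{itemize}
\item the blocks below $l$ are empty;
\item block $l$ contains a marked point;
\item for each $l'\geqslant l$, some block with index in $(l',l'/\gamma]$ contains a marked point.
\end{itemize}
The events $\Omega_l$ are disjoint, and the three conditions are independent. The first has probability $\asymp2^{-\gamma l}$ by \eqref{eq:disc}. The second has probability $1-\ed^{-\gamma/2}$. The third fails with probability $O(\sum_{l'\geqslant l}\ed^{-(1-\gamma)l'/2})$. Hence $\prob[\Omega_l]\gg2^{-\gamma l}$ for large $l$.

Suppose that $Q_l\leqslant2^m$. Condition on the unmarked points and on the numbers of marked points in all blocks, in such a way that $\Omega_l$ holds. We can then select marked points $U_1,\dots,U_p$ in blocks $l=l_1<\dots<l_p$ with $Q_{l_{i+1}}\leqslant2^{l_i}$ and $l_p\geqslant m$. A character of $\Z/2^m\Z$ that is nontrivial on the multiples of $Q_l$ has order $2^s>Q_l$. For the first $i$ with $l_i\geqslant s$, we have $Q_{l_i}<2^s\leqslant2^{l_i}$, so this character has mean zero at $U_i$. Thus $U_1+\dots+U_p$ is uniform on $Q_l\Z/2^m\Z$. It is independent of all the other points, which are multiples of $Q_l$. Consequently
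\[
d_m\geqslant2^m\prob[Z\equiv0\bmod2^m]\geqslant\sum_{l:\,Q_l\leqslant2^m}Q_l\,\prob[\Omega_l].
\]
For large $l$ the terms are $\gg1/l$, so $d_m\to\infty$.
\end{proof}

\subsection{Peaks of the partition function}

A \emph{profile} of a weight sequence is a bounded function $\psi$ on $\Z_{\geqslant0}$ for which there are integers $n_i\to\infty$ and numbers $c_i>0$ with
\[
c_ih_{n_i-j}\longrightarrow\psi(j)\quad\text{for each }j,\qquad\sup_ic_ih_{n_i-j}\ll(1+j)^2.
\]
A profile is a \emph{peak} if $\psi(0)>2\psi(1)$ and
\begin{equation}\label{eq:null}
\lim_{L\to\infty}\ \sup_{x\geqslant0}\frac1L\sum_{x\leqslant j<x+L}\psi(j)=0.
\end{equation}
Weights that have a peak satisfy $h_n>2h_{n-1}$ for infinitely many $n$.

Suppose that $\Theta=\Theta'+\Theta''$, where both sequences are nonnegative and $\Theta''$ decays exponentially. Let $h$, $h'$ and $w$ be the respective partition functions. Then $h=w*h'$, where $w_0=1$ and $w$ decays exponentially. By dominated convergence, a profile $\psi'$ of $\Theta'$ gives the profile
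\begin{equation}\label{eq:conv}
\psi(j)=\sum_{s\geqslant0}w_s\psi'(j+s)
\end{equation}
of $\Theta$. If $\psi'$ satisfies \eqref{eq:null}, so does $\psi$. Conversely, $h'\leqslant h$. After passing to a subsequence, every profile $\psi$ of $\Theta$ therefore has the form \eqref{eq:conv} for a profile $\psi'\leqslant\psi$ of $\Theta'$.

\begin{lemma}[Existence of a peak]\label{lem:peak}
The weights $\Theta_\emptyset$ have a peak.
\end{lemma}

\begin{proof}
We first treat $\Theta^\circ$. Since $\sum h_n=\infty$, there are infinitely many $n_i$ at which $(n+1)^2h_n$ exceeds all its previous values. For $j\leqslant n_i$,
\[
\frac{h_{n_i-j}}{h_{n_i}}\leqslant\Big(\frac{n_i+1}{n_i+1-j}\Big)^2\leqslant(1+j)^2.
\]
Along a subsequence we obtain a profile $\psi\leqslant1$ with $\psi(0)=1$. The weights are supported on even integers, so $\psi(1)=0$.

Fix $m$, and let $\Theta''$ be the restriction of $\Theta^\circ$ to the integers not divisible by $2^m$. This sequence has finite support. In \eqref{eq:conv} we may assume that all the $n_i$ lie in one class $n_\infty$ modulo $2^m$. Then $\psi'\leqslant1$ is supported on that class. With $W=\sum w_s$, we have $\sum_{s\equiv c}w_s=W\,\prob[Z\equiv c]$, where congruences are modulo $2^m$. As $\sum sw_s<\infty$, uniformly over finite intervals $J\subset\Z_{\geqslant0}$,
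\[
\sum_{j\in J,\ j\equiv n_\infty-c}\psi(j)=\sum_{s\equiv c}w_s\sum_{j\in J}\psi'(j+s)=W\,\prob[Z\equiv c]\sum_{j\in J}\psi'(j)+O_m(1).
\]
Summing over $c$ gives $\sum_J\psi=W\sum_J\psi'+O_m(1)$. For a single $c$, the left side of the display is at most $2^{-m}|J|+1$. Choosing the most likely class $c$, we obtain
\[
\sum_{j\in J}\psi(j)\leqslant|J|/d_m+O_m(1).
\]
Proposition \ref{prop:density} now gives \eqref{eq:null}.

To pass to $\Theta_\emptyset$, we add the weights $2^{-k-2}$. Their partition function satisfies $\sum_{s\geqslant1}w_s=2^{1/4}-1<1/4$. By \eqref{eq:conv}, the new profile is at least $1$ at $0$, and at most $1/4$ at $1$.
\end{proof}

\begin{lemma}[Peaks survive a distant smooth block]\label{lem:survive}
If $S$ is finite and $\Theta_S$ has a peak, then $\Theta_{S\cup\{l\}}$ has a peak for all large $l$.
\end{lemma}

\begin{proof}
Let $\psi$ be a peak of $\Theta_S$, and put $c=\psi(0)-2\psi(1)>0$. For $l\notin S$, let $w$ and $\widetilde w$ be the partition functions of $\theta^{(l)}$ and $\widetilde\theta^{(l)}$. Their total masses are bounded by a constant $W$ independent of $l$.

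Removing the lattice block gives a profile $\psi'\leqslant\psi$ that satisfies \eqref{eq:conv}. Hence, for some $j_0\geqslant0$,
\[
\psi'(j_0)-2\psi'(j_0+1)\geqslant c/W.
\]
Adding the smooth block gives the profile $\widetilde\psi(j)=\sum_s\widetilde w_s\psi'(j+s)$ of $\Theta_{S\cup\{l\}}$, which satisfies \eqref{eq:null}. The sequence $\widetilde w-\delta_0$ is the convolution of $(\widetilde\theta^{(l)}_k/k)_k$ with a nonnegative sequence of mass at most $W$. Moreover $\widetilde\theta_k^{(l)}/k\leqslant\gamma2^{-l}\mathbf 1_{k<2^{l+2}}$. Therefore, for all $j$,
\[
0\leqslant\widetilde\psi(j)-\psi'(j)\leqslant\gamma W2^{-l}\sup_{x\geqslant0}\sum_{x\leqslant k<x+2^{l+2}}\psi(k).
\]
By \eqref{eq:null}, the right side tends to $0$ as $l\to\infty$. For large $l$ we thus have $\widetilde\psi(j_0)>2\widetilde\psi(j_0+1)$. Replacing $n_i$ by $n_i-j_0$ shows that $\widetilde\psi(j_0+\cdot)$ is a peak.
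\end{proof}

\begin{proof}[Proof of Theorem \ref{th:examples}]
Start from $S_0=\emptyset$, which has a peak by Lemma \ref{lem:peak}. Suppose that $S_p$ is finite and that $\Theta_{S_p}$ has a peak. Choose $N_p>p$ at which its partition function satisfies $h_{N_p}>2h_{N_p-1}$. By Lemma \ref{lem:survive}, there is a scale $l\notin S_p$ with $2^l>\max(N_0,\dots,N_p)$ such that $S_{p+1}=S_p\cup\{l\}$ again gives weights with a peak.

Let $S=\bigcup_pS_p$. The weights $\Theta_S$ and $\Theta_{S_p}$ agree up to index $N_p$, and $h_n$ depends only on $\theta_1,\dots,\theta_n$. Hence the partition function of $\Theta_S$ satisfies $h_{N_p-1}/h_{N_p}<1/2$ for every $p$. Since $S$ is infinite, Lemma \ref{lem:adm} provides the other required properties, in case (A) for the first assertion and in case (B) for the second.
\end{proof}

\begin{thebibliography}{HNNZ13}

\bibitem[ABT03]{ABT03} R. Arratia, A. D. Barbour and S. Tavar\'e, \emph{Logarithmic combinatorial structures: a probabilistic approach}, European Mathematical Society, 2003.

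\bibitem[BN11]{BN11} A. D. Barbour and B. Nietlispach, Approximation by the Dickman distribution and quasi-logarithmic combinatorial structures, \emph{Electron. J. Probab.} 16 (2011). arXiv:1007.5269.

\bibitem[BB03]{BB03} J. P. Bell and S. N. Burris, Asymptotics for logical limit laws: when the growth of the components is in an RT class, \emph{Trans. Amer. Math. Soc.} 355 (2003).

\bibitem[BUV11]{BUV11} V. Betz, D. Ueltschi and Y. Velenik, Random permutations with cycle weights, \emph{Ann. Appl. Probab.} 21 (2011).

\bibitem[BGT87]{BGT87} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular variation}, Cambridge University Press, 1987.

\bibitem[BCG22]{BCG22} C. Bordenave, D. Chafa\"i and D. Garc\'ia-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, \emph{Probab. Theory Related Fields} 182 (2022).

\bibitem[CD19]{CD19} F. Caravenna and R. Doney, Local large deviations and the strong renewal theorem, \emph{Electron. J. Probab.} 24 (2019).

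\bibitem[Cos23]{Cos23} S. Coste, Sparse matrices: convergence of the characteristic polynomial seen from infinity, \emph{Electron. J. Probab.} 28 (2023). arXiv:2106.00593.

\bibitem[CLZ24]{CLZ24} S. Coste, G. Lambert and Y. Zhu, The characteristic polynomial of sums of random permutations and regular digraphs, \emph{Int. Math. Res. Not.} (2024). arXiv:2204.00524.

\bibitem[Ess68]{Ess68} C. G. Esseen, On the concentration function of a sum of independent random variables, \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 9 (1968).

\bibitem[FO90]{FO90} P. Flajolet and A. Odlyzko, Singularity analysis of generating functions, \emph{SIAM J. Discrete Math.} 3 (1990).

\bibitem[Fra25]{Fra25} Q. Fran\c{c}ois, Characteristic polynomial of generalized Ewens random permutations, arXiv:2504.01484 (2025).

\bibitem[FG05]{FG05} G. A. Freiman and B. L. Granovsky, Clustering in coagulation-fragmentation processes, random combinatorial structures and additive number systems: asymptotic formulae and limiting laws, \emph{Trans. Amer. Math. Soc.} 357 (2005).

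\bibitem[Fre51]{Fre51} G. Freud, Restglied eines Tauberschen Satzes I, \emph{Acta Math. Acad. Sci. Hungar.} 2 (1951).

\bibitem[GL62]{GL62} A. Garsia and J. Lamperti, A discrete renewal theorem with infinite mean, \emph{Comment. Math. Helv.} 37 (1962/63).

\bibitem[Gra13]{Gra13} B. L. Granovsky, Asymptotics of counts of small components in random structures and models of coagulation-fragmentation, \emph{ESAIM Probab. Stat.} 17 (2013). arXiv:math/0511381.

\bibitem[GHS15]{GHS15} A. Granville, A. J. Harper and K. Soundararajan, Mean values of multiplicative functions over function fields, \emph{Res. Number Theory} 1 (2015). arXiv:1504.05409.

\bibitem[HT94]{HT94} A. Hildebrand and G. Tenenbaum, On some Tauberian theorems related to the prime number theorem, \emph{Compositio Math.} 90 (1994), 315--349.

\bibitem[HNNZ13]{HNNZ13} C. Hughes, J. Najnudel, A. Nikeghbali and D. Zeindler, Random permutation matrices under the generalized Ewens measure, \emph{Ann. Appl. Probab.} 23 (2013). arXiv:1109.5010.

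\bibitem[Kor04]{Kor04} J. Korevaar, \emph{Tauberian theory: a century of developments}, Springer, 2004.

\bibitem[Man11]{Man11} E. Manstavi\v{c}ius, Strong convergence on weakly logarithmic combinatorial assemblies, \emph{Discrete Math.} 311 (2011).

\bibitem[NZ13]{NZ13} A. Nikeghbali and D. Zeindler, The generalized weighted probability measure on the symmetric group and the asymptotic behavior of the cycles, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).

\end{thebibliography}

\end{document}
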